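# The Sampling Cost of the Multilinear Extension: A Tight Bound for Black-Box Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of the multilinear extension of a monotone submodular function $f$ on $d$ elements over a known convex body, given only values of $f$. Chen, Zhang, Hassani and Karbasi treat these values as noisy evaluations of the extension and reach $(1-1/e)OPT-\epsilon$ with $O(d^5/\epsilon^5)$ queries. The values are exact, however, and the noise comes from the algorithm's own sampling, so one may hope to avoid it. We show that this is impossible. On a fixed down-closed polytope, every randomized algorithm needs $\tilde\Omega(d/\epsilon^2)$ exact queries, for accuracies down to $\epsilon=d^{-1/16}$. To our knowledge, no randomized lower bound superlinear in $d$ was known for this problem at any ratio below $1-1/e$. We also give an algorithm that makes $O(d\log^2 d/\epsilon^2)$ queries on every convex body, so the bound is tight up to logarithmic factors.

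## 1 Introduction

In black-box optimization, an algorithm sees the objective only through its values. For a monotone submodular set function $f:2^\Omega\to[0,1]$ with $|\Omega|=d$, a standard method is to maximize the multilinear extension
$$F(x)=\mathbb E_{S\sim x}[f(S)]$$
over a convex body $\mathcal K\subseteq[0,1]^d$ and then round [4, 8]. Here $S\sim x$ contains each element $j$ independently with probability $x_j$. The best ratio attainable with polynomially many queries is $1-1/e$ [4, 20].

Chen, Zhang, Hassani and Karbasi [9] regard $f(S)$ as an unbiased evaluation of $F(x)$ and apply their derivative-free method for general convex bodies. This gives $(1-1/e)OPT-\epsilon$ with $O(d^5/\epsilon^5)$ queries. They state the result for matroids, whose structure they use to round. We determine how far the bound can be improved for the relaxation over a general convex body.

**Motivation:** Estimating a mean to accuracy $\epsilon$ costs $1/\epsilon^2$ samples, and algorithms that sample $F$ routinely pay this factor. For partition matroids, for example, the algorithm of [12] uses $O(d\log(1/\epsilon))$ values of $F$, but $O(d\log^2(1/\epsilon)/\epsilon^2)$ values of $f$. Yet an algorithm need not estimate anything. It may query arbitrary sets and take exact differences of the answers. Under a cardinality constraint, $O(d\log(1/\epsilon))$ values of $f$ do suffice [3, 18]. Is the sampling factor ever necessary?

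**Our contributions:** It is necessary, and it multiplies the dimension.

- We construct a down-closed polytope on which every randomized algorithm with $T$ exact queries, $d\le T\le d^{9/8}$, falls short of $(1-1/e)OPT$ by $\tilde\Omega(\sqrt{d/T})$. The algorithm knows the polytope and has unlimited computation.
- We give an algorithm that makes $O(d\log^2d/\epsilon^2)$ queries on every convex body.

*Table 1: Values of $f$ needed to reach $(1-1/e)OPT-\epsilon$.*

| Source | Constraint | Queries |
|---|---|---|
| Chen et al. [9] | matroid | $O(d^5/\epsilon^5)$ |
| Mokhtari et al. [19], as quoted in [9] | matroid | $O(d^{5/2}/\epsilon^3)$ |
| Chekuri and Quanrud [6] | packing polytope | $\tilde O(d^2/\epsilon^5)$ |
| **Theorem 2** | any convex body | $O(d\log^2d/\epsilon^2)$ |
| Peng and Rubinstein [21] | cardinality | $\tilde\Omega(d)$ |
| **Theorem 1** | one down-closed polytope | $\tilde\Omega(d/\epsilon^2)$ |

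Our polytope is not a matroid polytope. The lower bound applies to every method that solves the relaxation over general bodies, but it leaves room for methods tailored to matroids. It is asymptotic, with very large constants that we have not optimized.

**Novelty of our work:** An exact oracle supplies no noise, so the noise must be built into $f$. This raises three difficulties.

First, noise inside $f$ can help the algorithm, which may keep its lucky sets. We attach an independent noise vector to each pair of "heavy" elements. A penalty makes concentrating on a few such pairs unprofitable.

Second, the target $(1-1/e)OPT$ usually leaves slack. We need an instance that is tight to within $\epsilon$ while carrying noise far larger than $\epsilon$. Lemma 1 plants an optimum under any perturbation with small differences up to third order.

Third, the planted optimum is sparse, so an algorithm might succeed after studying few coordinates. We restrict the sparse feasible points by a random code, which forces it to study almost linearly many.

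### 1.1 Further Related Work

For ratios below $1-1/e$, the randomized lower bounds of Li et al. [15] and Peng and Rubinstein [21] are at most linear in $d$. A recent bound of $\Omega(d^{4/3})$ for the exact ratio under a cardinality constraint [26] applies to deterministic algorithms. Hassani et al. [13] prove an $\Omega(1/\epsilon^2)$ bound when the oracle itself is stochastic. Faster algorithms for matroids appear in [3, 14], and Terao [22] obtains nearly linear query complexity. Those works also bound the number of independence queries, which we do not count.

Hiding an optimum behind a reference function goes back to Nemhauser and Wolsey [20]; see also Vondrák [23]. Li, Liu and Vondrák [16] add penalties to a tight instance in order to bound the number of adaptive rounds. Our reduction ends in the adaptive sensing model of Arias-Castro, Candès and Davenport [1]. The stopping argument in Lemma 6 adapts the list-recovery argument of Yamakawa and Zhandry [24].

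Our algorithm combines a non-oblivious potential [11, 25] with follow-the-regularized-leader [17]. Clipping gradients at a running threshold is also known in online learning [10]. What we add there is the observation that, by submodularity, the clipped mass pays for the regularizer.

## 2 Preliminaries

**Query model.** An algorithm knows $\mathcal K$, adaptively queries exact values $f(X)$ at arbitrary sets $X\subseteq\Omega$, and returns $x\in\mathcal K$. We write $OPT=\max_{x\in\mathcal K}F(x)$. For a vector $y$, let $y(S)=\sum_{j\in S}y_j$, and let $\|y\|$ be its Euclidean norm. Tildes hide powers of
$$\ell=\ln d .$$

**Regular perturbations.** For a set function $g$ and $j\notin S$, let $D_jg(S)=g(S+j)-g(S)$, and let $D_E=\prod_{j\in E}D_j$. Fix weights $w_j\in(0,1/2]$, and put
$$b(S)=\prod_{j\in S}(1-w_j),\qquad w_E=\prod_{j\in E}w_j .$$
We call $g$ *$(\lambda,r)$-regular* if $|D_Eg(S)|\le\lambda w_E$ whenever $0\le|E|\le r$, $E\cap S=\emptyset$ and $w(S)\le\ell$.

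A perturbation $P$ and a number $\delta>0$ define a *reference function* $f_0$ by
$$R_0=b\,(1+P),\qquad
f_0(X)=\begin{cases}1-\max\{R_0(X),2\delta\},& w(X)\le\ell,\\ 1-2\delta,& w(X)>\ell.\end{cases}\tag{1}$$
When $P$, $\delta$ and the weights are small, sets of weight one have value about $1-1/e$. The next lemma raises one such set to value nearly $1$.

**Lemma 1** (Proof in Appendix A). *Let $P$ be $(1/32,3)$-regular with $P(\emptyset)=0$. Let $w(O)=1$, and let $O_L\subseteq O$ consist of $k$ elements of weight $1/(2k)$. Suppose that $e^{1-\ell}\le\delta\le1/32$ and $k\delta^2\ge2$. For $S\cap O=\emptyset$, put*
$$\Gamma(S)=\sum_{o\in O}(1-w_o)D_oP(S).$$
*Then there is a monotone submodular $f:2^\Omega\to[0,1]$ with $f(\emptyset)=0$ and $f(O)=1-2\delta$, such that $f(X)\ne f_0(X)$ only if $w(X)\le \ell$ and one of the following holds:*

- *(a) $|X\cap O|\ge2$;*
- *(b) $X\cap O=\{i\}$, where $i\in O_L$ and $\Gamma(X-i)>\delta$.*

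**Log-concave measures.** We use a special case of the Brascamp–Lieb inequality.

**Lemma 2** ([2]). *If $\mu$ has density proportional to $e^{-V}$ on a box, where $V$ is quadratic and $\nabla^2V\succeq I$, then $\operatorname{Cov}(\mu)\preceq I$.*

Adding a linear term to $V$ preserves the hypothesis. The log-Laplace transform of $\mu$ therefore has Hessian at most $I$, which gives
$$\mathbb E\,e^{\langle a,\mu-\mathbb E\mu\rangle}\le e^{\|a\|^2/2}\qquad\text{for all }a.\tag{2}$$

## 3 The Lower Bound

Throughout this section and its proofs, $d$ is sufficiently large and $d\le T\le d^{9/8}$. Set
$$q=\lceil\ell^5\rceil,\qquad h=\lceil20\ell\rceil,\qquad k=h\lfloor d^{1/5}/h\rfloor,\qquad n=k\lfloor d/(2k)\rfloor,$$
$$\sigma=\frac{\sqrt{d/T}}{\ell^{7}},\qquad \kappa=\frac1{256q^2\ell^4},\qquad \delta=\frac2{\sqrt k},\qquad \gamma=\kappa\sigma q^2=\frac{\sqrt{d/T}}{256\,\ell^{11}} .$$
There is a set $H$ of $n$ *heavy* elements of weight $1/(2q)$, and a set $L$ of $n$ *light* elements of weight $1/(2k)$. The other $d-2n$ elements are unconstrained and do not affect $f$, so we suppress them. Let $\nu$ be the standard normal law conditioned on $[0,22]$, and let $p=\nu([21,22])$, an absolute constant.

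**The polytope.** The light coordinates are constrained by the following code.

**Lemma 3** (Proof in Appendix B). *There is a list $\mathcal F$ of $\lceil(8/p)^h\rceil$ subsets of $L$, each of size $h$, with two properties.*

1. *Every $W\subseteq L$ with $|W|\ge pn/2$ contains members of $\mathcal F$. A uniformly random such member includes any given set $E$, $|E|\le2$, with probability at most $4(2h/(pn))^{|E|}$.*
2. *For every $U\subseteq L$ with $|U|\le n/\ell$, at most $n$ members $S$ satisfy $|S\cap U|\ge h/22$.*

Partition $H$ into *clusters* of size $k$, and let $C_c$ be the cluster of $c$. Define
$$\mathcal K_H=\{x\in\mathbb R_+^H:\ x(H)=q,\ \ qx_c\le x(C_c)\text{ for all }c\},$$
$$\mathcal K_L=[0,1]^L\cap\tfrac kh\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}.$$
Let $\mathcal K_d$ be the down-closure of $\mathcal K_H\times\mathcal K_L$ in the unit cube. It does not depend on $T$. Since $|\mathcal F|=d^{O(1)}$, linear optimization over it is a linear program of polynomial size.

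**The objective.** Draw a signal $\mu\in\mathbb R^L$ with independent coordinates of law $\nu$. For each pair $J\in\binom H2$, draw an independent standard Gaussian vector $\xi_J\in\mathbb R^L$, and put $u_J=\sigma\mu+\xi_J$. For $A\subseteq H$ and $B\subseteq L$, let
$$P(A\cup B)=\kappa\Bigg[\operatorname{col}(A)+\frac{21\sigma}{q}\binom{|A|}{3}-\frac1k\sum_{J\in\binom A2}u_J(B)\Bigg],\tag{3}$$
where $\operatorname{col}(A)$ counts the pairs in $A$ that share a cluster. Define $f_0$ by (1).

The first term in (3) discourages concentration on few heavy elements. The second is a loss that can be recovered only through light elements with large $\mu_i$. The third reveals $\mu$, but only through the noisy copies $u_J$.

Put $W=\{i\in L:\mu_i\ge21\}$, and define
$$\Xi(x,y,z)=\sum_{c\ne c'}\sum_{i\in L}\xi_{\{c,c'\},i}\,x_cy_{c'}z_i,\qquad \|x\|_*=\|x\|+\frac{\|x\|_1}{\sqrt k}.$$
Call $(\mu,\xi)$ *typical* if $|W|\ge pn/2$, all entries satisfy $|u_{J,i}|\le\ell$, and
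$$|\Xi(x,y,z)|\le10\sqrt{k\ell}\,\|x\|_*\|y\|_*\|z\|_*\qquad\text{for all }x,y,z.\tag{4}$$

**Lemma 4** (Proof in Appendix C). *The pair $(\mu,\xi)$ is typical with probability $1-O(1/d)$. When it is typical, $P$ is $(1/32,3)$-regular and $f_0\le1-R_0$ on all sets.*

Let $F_0$ be the multilinear extension of $f_0$. No feasible point gains much from the noise, even if it is chosen with full knowledge of $\xi$.

**Lemma 5** (Proof in Appendix D). *If $(\mu,\xi)$ is typical, every $x=(x_H,x_L)\in\mathcal K_H\times\mathcal K_L$ satisfies*
$$F_0(x)\le1-\frac1e-\frac\gamma e\Big(3-\frac{\langle\mu,x_L\rangle}{2k}\Big)+\frac1k .$$

Reaching $1-1/e$ thus requires $\langle\mu,x_L\rangle\ge(6-o(1))k$. Too few noisy linear measurements cannot achieve this.

**Lemma 6** (Proof in Appendix E). *Suppose that a randomized procedure adaptively chooses $N\le3\ell^{12}T$ unit vectors $a_t$ and observes $Y_t=\sigma\langle a_t,\mu\rangle+\zeta_t$, where $\zeta_t$ is standard normal given $\mu$ and the past. If it outputs $y\in\mathcal K_L$, then $\mathbb E\langle\mu,y\rangle\le(4+o(1))k$.*

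**The planted optimum.** If $|W|<pn/2$, set $O=\emptyset$. Otherwise let $O=O_H\cup O_L$, with the two parts drawn independently as follows.

- $O_H$ is a uniform $q$-subset of a uniform cluster.
- $O_L$ is the union of $k/h$ independent uniform members of $\mathcal F$ contained in $W$.

Call $O$ *proper* if $|O_L|=k$ and $|\xi_J(O_L)|\le\ell\sqrt k$ for all $J$. A proper $O$ has $w(O)=1$ and $\mathbf 1_O\in\mathcal K_d$. If $(\mu,\xi)$ is typical and $O$ is proper, let $f$ be the function given by Lemma 1. Otherwise let $f=0$.

**Lemma 7** (Proof in Appendix F). *The set $O$ is proper with probability $1-O(k^2/d)$. Conditionally on any typical $(\mu,\xi)$, each element lies in $O$ with probability $O(k/d)$, and each fixed set $X$ satisfies*
$$\Pr[\,O\text{ is proper and }f(X)\ne f_0(X)\,]=\tilde O(d^{-6/5}).$$

Together these lemmas give our main result.

> **Theorem 1** (Proof in Appendix G). *Let $d$ be sufficiently large and $d\le T\le d^{9/8}$. For every randomized algorithm that makes at most $T$ exact value queries and returns $x\in\mathcal K_d$, there is a monotone submodular $f:2^\Omega\to[0,1]$ with $f(\emptyset)=0$ such that*
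> $$\mathbb E[F(x)]\le\Big(1-\frac1e\Big)OPT-\frac{\sqrt{d/T}}{\ln^{12}d}.$$

**Remark 1.** Let $d^{-1/16}\le\epsilon\le\ln^{-13}d$, and take $T=\lfloor d/(4\epsilon^2\ln^{24}d)\rfloor$. The guarantee $(1-1/e)OPT-\epsilon$ then requires more than $T=\tilde\Omega(d/\epsilon^2)$ queries. Since $OPT\le1$, so does the ratio $1-1/e-\epsilon$. The ratio $1-1/e$ itself requires more than $\lfloor d^{9/8}\rfloor$ queries.

## 4 A Matching Algorithm

Now let $f$ be any nonnegative monotone submodular function. Let $d\ge2$, and let $\mathcal K\subseteq[0,1]^d$ be nonempty, compact and convex. The notation of this section is independent of Section 3.

Put $m=\max_i\,(f(\{i\})-f(\emptyset))$. We assume $m>0$, since otherwise $f$ is constant. For $\epsilon\in(0,1)$, set
$$\eta=\frac\epsilon3,\qquad\alpha=\frac{\eta}{\ln(1+d)},\qquad N=\Big\lceil\frac{\ln d}{\ln(1+\alpha)}\Big\rceil,\qquad I=\Big\lceil\frac{N+1/\alpha}{\eta}\Big\rceil .$$
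The algorithm keeps a threshold $\omega_{t,i}$ for each coordinate. The thresholds clip the sampled marginals, and they also weight an entropic regularizer:
$$\Psi_t(x)=\frac1\eta\sum_i\omega_{t,i}\,r(x_i),\qquad r(s)=\Big(s+\frac1d\Big)\ln(1+ds)-s .$$

**Algorithm 1** (Clipped Entropic Ascent)

1. Set $\omega_{1,i}\gets m/d$ for all $i$.
2. For $t=1,\dots,I$:
   - Let $x_t$ maximize $\langle\sum_{s<t}\bar g_s,x\rangle-\Psi_t(x)$ over $\mathcal K$.
   - Draw $z_t\in[0,1]$ with density $e^z/(e-1)$, and then draw $S_t\sim\mathbf 1-e^{-z_tx_t}$.
   - For each $i$, set $g_{t,i}\gets f(S_t\cup\{i\})-f(S_t)$ and $\bar g_{t,i}\gets\min\{g_{t,i},\omega_{t,i}\}$.
   - Set $\omega_{t+1,i}\gets(1+\alpha)\omega_{t,i}$ if $g_{t,i}>\omega_{t,i}$, and $\omega_{t+1,i}\gets\omega_{t,i}$ otherwise.
3. Output $x=x_t$ for a uniformly random $t\in\{1,\dots,I\}$.

> **Theorem 2** (Proof in Appendix H). *Algorithm 1 makes $O(d\log^2d/\epsilon^2)$ queries, and its output $x\in\mathcal K$ satisfies*
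> $$\mathbb E[F(x)]\ge(1-1/e)OPT-\epsilon\max\{OPT,m\}.$$

**Remark 2.** If $f\le1$, the error is at most $\epsilon$, which matches Theorem 1 up to logarithmic factors. For a matroid without loops we have $m\le OPT$. Swap rounding [7] then gives an independent set with expected ratio $1-1/e-\epsilon$, using no further values of $f$. Unlike the method of [9], Algorithm 1 solves a concave program over $\mathcal K$ at each step, rather than a linear one. That program makes no queries to $f$.

## 5 Conclusion

Solving the multilinear relaxation over a general convex body takes $\tilde\Theta(d/\epsilon^2)$ values of the set function, for accuracies down to $d^{-1/16}$. Exact and freely chosen queries therefore do not remove the cost of sampling. It remains open what happens for much smaller $\epsilon$, and whether some matroid polytope forces a polynomial dependence on $1/\epsilon$ for randomized algorithms.

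## Appendix A: Proof of Lemma 1

The product rule gives $D_E(bg)=b\prod_{j\in E}\big((1-w_j)D_j-w_j\big)g$. Hence, if $g$ is $(\lambda,r)$-regular and $a$ is a constant, then
$$(-1)^{|E|}D_E\big(b(a+g)\big)(S)\ge\big(a-2^{|E|}\lambda\big)\,b(S)\,w_E\tag{5}$$
whenever $|E|\le r$, $E\cap S=\emptyset$ and $w(S)\le\ell$.

**A smoothed correction.** Define
$$\phi(z)=\begin{cases}0,&z\le-\delta,\\ (z+\delta)^2/(4\delta),&|z|\le\delta,\\ z,&z\ge\delta.\end{cases}$$
Then $0\le\phi(z)\le\max\{z,\delta\}$ and $0\le\phi'\le1$, and $\phi'$ is $1/(2\delta)$-Lipschitz. On subsets of $\Omega\setminus O$, put $\psi=\phi(2\delta-\Gamma)$.

Since $w(O)=1$, the function $\Gamma$ is $(1/32,2)$-regular. Therefore
$$0\le\psi\le\tfrac3{32},\qquad|D_j\psi|\le|D_j\Gamma|,\qquad|D_jD_{j'}\psi|\le|D_jD_{j'}\Gamma|+\frac{|D_j\Gamma|\,|D_{j'}\Gamma|}{2\delta}.$$
So $\psi$ is both $(1/8,1)$-regular and $(1/\delta,2)$-regular.

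**The planted residual.** Write a set as $S\cup Z$, with $S\cap O=\emptyset$ and $Z\subseteq O$. Let $\chi(Z)=1$ if $Z\cap O_L\neq\emptyset$, and $\chi(Z)=0$ otherwise. Define
$$R(S\cup Z)=R_0(S)+\sum_{o\in Z}D_oR_0(S)+\frac{b(S)}k\Big(|Z\cap O_L|\,(2\delta-\Gamma(S))-\chi(Z)\psi(S)\Big).$$
If $\Gamma(S)\le\delta$, then $\psi(S)=2\delta-\Gamma(S)$. Thus $R(X)=R_0(X)$ unless (a) or (b) holds.

For $o\in O$, put
$$\rho_o=-D_oR_0-\mathbf 1[o\in O_L]\,\frac{b\,(2\delta-\Gamma)}k=w_o\,b\,(1+g_o),$$
where
$$g_o=P-\frac{1-w_o}{w_o}D_oP+\mathbf 1[o\in O_L]\,(2\Gamma-4\delta).$$
The function $g_o$ is $(1/4,2)$-regular. Also $-\sum_{o\in O}D_oR_0=R_0-b\Gamma$, so $\sum_{o\in O}\rho_o=R_0-2\delta b$. It follows that
$$R(S\cup Z)=\sum_{o\in O\setminus Z}\rho_o(S)+b(S)\Big(2\delta-\frac{\chi(Z)\psi(S)}k\Big).\tag{6}$$

**Signs of the differences.** We claim that at every $S\cup Z$ with $w(S)\le\ell$, the first differences of $R$ are nonpositive and its second differences are nonnegative.

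For differences involving only elements outside $O$, apply (5) to each term of (6). Each $\rho_o$ has the required signs because $g_o$ is $(1/4,2)$-regular. The last term has them because $2\delta\ge4/(k\delta)$.

For $o\in O\setminus Z$, equation (6) gives
$$-D_oR(S\cup Z)=w_o\,b(S)\Big(1+g_o(S)+2\cdot\mathbf 1[o\in O_L]\,(1-\chi(Z))\,\psi(S)\Big).$$
This is nonnegative. It does not increase when $Z$ grows, since $\psi\ge0$. By (5), it does not increase when an element is added to $S$, since both $g_o$ and $g_o+2\psi$ are $(1/2,1)$-regular. This proves the claim.

**Truncation.** Let $f(S\cup Z)=1-\max\{R(S\cup Z),2\delta\}$ if $w(S)\le\ell$, and let $f(S\cup Z)=1-2\delta$ otherwise. For $w(S)\le\ell$, equation (6) gives
$$R(S\cup Z)\le(5/4+2\delta)\,b(S)\le2e^{-w(S)}.$$
Hence $f(S\cup Z)=1-2\delta$ whenever $w(S)>\ell-1$.

It suffices to check monotonicity and submodularity on each square $X,\ X+j,\ X+j',\ X+j+j'$. If $w(X\setminus O)>\ell-1$, then $f$ is constant on the square. Otherwise $f=\min\{1-R,1-2\delta\}$ at all four corners. By the claim, $1-R$ is monotone and submodular on the square, and truncation from above preserves this pair of properties.

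We have $f(\emptyset)=0$, and (6) gives $R(O)\le2\delta$, so $f(O)=1-2\delta$. If $w(X)>\ell$, then $w(X\setminus O)>\ell-1$, so $f(X)=f_0(X)$. If $w(X)\le\ell$, the two functions agree whenever $R(X)=R_0(X)$. ∎

## Appendix B: Proof of Lemma 3

Draw the members independently and uniformly among the $h$-subsets of $L$.

For property 1, fix $W$ with $|W|\ge pn/2$, and fix $E\subseteq W$ with $|E|\le2$. Let $\pi_E=\Pr[E\subseteq S\subseteq W]$ for a random member $S$. Then
$$\pi_\emptyset\ge(p/4)^h,\qquad n^{-2}\le\pi_E/\pi_\emptyset\le(h/|W|)^{|E|}.$$
The expected number of members with $E\subseteq S\subseteq W$ is therefore at least $2^h/n^2\ge n^{11}$. By the Chernoff bound, this count is within a factor $2$ of its mean, except with probability $2e^{-n^{11}/8}$. A union bound over at most $2^nn^2$ pairs $(W,E)$ gives property 1 with probability $1-o(1)$.

For property 2, fix $U$ with $|U|\le n/\ell$. A random member has $|S\cap U|\ge h/22$ with probability at most $2^h\ell^{-h/22}$. For large $d$ we have $|\mathcal F|\,2^h\ell^{-h/22}\le1/4$. So the probability that at least $n$ members have this property is at most $4^{-n}$. There are at most $2^n$ choices of $U$. ∎

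## Appendix C: Proof of Lemma 4

The conditions on $|W|$ and $|u_{J,i}|$ follow from Chernoff and Gaussian tail bounds.

To prove (4), note that for fixed unit vectors, $\Xi(x,y,z)$ is a centered Gaussian of variance at most $2$. For each support of size $k$, take a $1/6$-net of its unit sphere with at most $13^k$ points. There are at most $(13n)^{3k}\le e^{4k\ell}$ triples of net points. Each triple has $|\Xi|>5\sqrt{k\ell}$ with probability at most $2e^{-25k\ell/4}$, so with probability $1-O(1/d)$ none does.

On that event, let $M$ be the supremum of $|\Xi|$ over triples of $k$-sparse unit vectors. Then $M\le5\sqrt{k\ell}+M/2$, so $M\le10\sqrt{k\ell}$.

For a general vector $x$, sort its entries by magnitude and split them into blocks $x^{(1)},x^{(2)},\dots$ of size $k$, as in [5]. Then $\|x^{(j+1)}\|\le\|x^{(j)}\|_1/\sqrt k$, so $\sum_j\|x^{(j)}\|\le\|x\|_*$. Trilinearity now gives (4).

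Next suppose that $(\mu,\xi)$ is typical. The function $P$ is a multilinear polynomial of degree three in the indicators of the elements. Its coefficients on heavy pairs, heavy triples and mixed triples are at most $\kappa$, $21\kappa\sigma/q$ and $\kappa\ell/k$ in absolute value. Each coefficient, on a set $E$, is thus at most $8q^2\kappa\ell\,w_E=w_E/(32\ell^3)$. Summing over the monomials that contribute to $D_EP(S)$ gives
$$|D_EP(S)|\le\frac{w_E}{32\ell^3}\sum_{j=0}^3\frac{w(S)^j}{j!}\le\frac{w_E}{32}\max\Big\{1,\frac{w(S)}\ell\Big\}^3.$$
This proves regularity. For $w(X)>\ell$, it also gives
$$R_0(X)\le2e^{-w(X)}(w(X)/\ell)^3\le2e^{-\ell}\le2\delta .$$
So $f_0\le1-R_0$ in both cases of (1). ∎

## Appendix D: Proof of Lemma 5

Put $\tilde x_j=(1-w_j)x_j/(1-w_jx_j)$, so that $(1-w_j)x_j\le\tilde x_j\le x_j$. Reweighting the product distribution by $b$ gives
$$\mathbb E_{X\sim x}[R_0(X)]=\big(1+P(\tilde x)\big)\prod_j(1-w_jx_j),$$
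where $P(\tilde x)$ denotes the multilinear extension of $P$.

Let $s=\|x_H\|^2$. We have $\sum_jw_jx_j=1$, and
$$\theta:=\sum_jw_j^2x_j^2\le\frac{s}{4q^2}+\frac1{4k}=64\ell^4\kappa s+\frac1{4k}.$$
Since $1-y\ge e^{-y-y^2}$ on $[0,1/2]$, the product above is at least $(1-\theta)/e$. The coefficient bound in Appendix C gives $|P(\tilde x)|\le1$. By Lemma 4,
$$1-F_0(x)\ge\frac{1+P(\tilde x)-2\theta}{e}.\tag{7}$$

We now bound the parts of $P(\tilde x)/\kappa$.

*Collisions.* By the constraints of $\mathcal K_H$, the first term of (3) contributes at least
$$\Big(1-\frac1{2q}\Big)^2\cdot\frac12\sum_cx_c\big(x(C_c)-x_c\big)\ge\Big(1-\frac1{2q}\Big)^2\frac{q-1}2\,s\ge\frac{qs}3 .$$

*Triples.* The entries of $\tilde x_H$ lie in $[0,1]$ and have sum $t\ge q-1/2$. The sum of their triple products is at least $t(t-1)(t-2)/6\ge q^3/7$. So the second term contributes at least $3\sigma q^2$.

*Signal.* Since $\mu\ge0$, the signal part of the third term contributes at least $-\sigma q^2\langle\mu,x_L\rangle/(2k)$.

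*Noise.* We have $\|\tilde x_H\|_*\le\sqrt s+q/\sqrt k$ and $\|\tilde x_L\|_*\le2\sqrt k$. By (4), the noise part has absolute value
$$\frac{|\Xi(\tilde x_H,\tilde x_H,\tilde x_L)|}{2k}\le20\sqrt\ell\,\Big(s+\frac{q^2}k\Big).$$

Adding these bounds gives
$$P(\tilde x)-2\theta\ge\kappa s\Big(\frac q3-20\sqrt\ell-128\ell^4\Big)+\gamma\Big(3-\frac{\langle\mu,x_L\rangle}{2k}\Big)-\frac1k .$$
The first term is nonnegative because $q\ge\ell^5$. Substituting in (7) proves the lemma. ∎

## Appendix E: Proof of Lemma 6

Pad the procedure so that $N$ is fixed. Note that $N\le d^2$ and $N\sigma^2\le7n/\ell^2$. Let $\mathcal H_t$ consist of the procedure's coins and its first $t$ observations, and put $\hat\mu_t=\mathbb E[\mu\mid\mathcal H_t]$. The posterior density on $[0,22]^L$ is proportional to
$$\exp\Big(-\tfrac12\|\mu\|^2-\tfrac12\sum_{s\le t}\big(Y_s-\sigma\langle a_s,\mu\rangle\big)^2\Big).$$
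So Lemma 2 and (2) hold conditionally on every history.

**Step 1: the posterior mean moves slowly.** Given $\mathcal H_{t-1}$, write $\hat\mu_t=\Phi(Y_t)$. Differentiating the posterior gives
$$\Phi'(v)=\sigma\operatorname{Cov}(\mu\mid\mathcal H_{t-1},Y_t=v)\,a_t,$$
so $\Phi$ is $\sigma$-Lipschitz.

Let $\bar Y_t=\mathbb E[Y_t\mid\mathcal H_{t-1}]$. By (2), $Y_t-\bar Y_t$ is conditionally sub-Gaussian with variance proxy $1+\sigma^2\le2$. Since $\hat\mu_{t-1}=\mathbb E[\Phi(Y_t)\mid\mathcal H_{t-1}]$, we obtain
$$\mathbb E\|\hat\mu_t-\hat\mu_{t-1}\|^2\le2\sigma^2,\qquad\|\hat\mu_t-\hat\mu_{t-1}\|\le|Y_t-\bar Y_t|+\sqrt2 .$$

A given increment therefore has norm above $\sqrt h$ with probability at most $2e^{-h/5}\le2d^{-4}$. By Doob's inequality, $\max_t\|\hat\mu_t-\hat\mu_0\|^2$ exceeds $n/(25\ell)$ with probability at most $50\ell N\sigma^2/n\le350/\ell$.

Let $U_t=\{i:\hat\mu_{t,i}>1\}$. Every coordinate of $\hat\mu_0$ is at most $\sqrt{2/\pi}<4/5$, so $|U_t|\le25\|\hat\mu_t-\hat\mu_0\|^2$. Hence, with probability $1-o(1)$,
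$$\|\hat\mu_t-\hat\mu_{t-1}\|\le\sqrt h\quad\text{and}\quad|U_t|\le n/\ell\qquad\text{for all }1\le t\le N.\tag{8}$$

**Step 2: few codewords ever look promising.** Every $S\in\mathcal F$ satisfies $\hat\mu_t(S)\le h+22|S\cap U_t|$. By Lemma 3, if $|U_t|\le n/\ell$, then the list
$$\mathcal L_t=\{S\in\mathcal F:\ 2h\le\hat\mu_t(S)\le3h\}$$
has at most $n$ members. If $|U_t|>n/\ell$, set $\mathcal L_t=\emptyset$ instead.

This list is determined by $\mathcal H_t$. By (2), each of its members has $\Pr[\mu(S)>4h\mid\mathcal H_t]\le e^{-h/2}\le d^{-10}$. So, with probability $1-o(1)$,
$$\mu(S)\le4h\qquad\text{for all }t\le N\text{ and all }S\in\mathcal L_t.\tag{9}$$

**Step 3: the output.** Suppose that (8) and (9) hold and that $\hat\mu_N(S)\ge2h$. The sequence $\hat\mu_t(S)$ starts below $h$ and changes by at most $h$ in each step. At the first time it reaches $2h$, we therefore have $S\in\mathcal L_t$. Hence $\mu(S)\le4h$.

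Write $y=\frac kh\sum_S\lambda_S\mathbf 1_S$, with convex weights $\lambda_S$ determined by $\mathcal H_N$. In the terms with $\hat\mu_N(S)<2h$, conditioning on $\mathcal H_N$ replaces $\mu(S)$ by a number below $2h$. In all other terms, $\mu(S)\le4h$ on an event of probability $1-o(1)$, and $\mu(S)\le22h$ always. Thus $\mathbb E\langle\mu,y\rangle\le4k+22k\cdot o(1)$. ∎

## Appendix F: Proof of Lemma 7

Fix $\mu$ with $|W|\ge pn/2$. By Lemma 3, a light element lies in $O$ with probability $O(k/d)$. A heavy element does so with probability $q/n$. Two given elements both lie in $O$ with probability $O(k^2/d^2)$ if at least one is light, and $O(q^2/(kd))$ if both are heavy.

**Properness.** The $k/h$ members forming $O_L$ are pairwise disjoint, except with probability $(k/h)^2\cdot O(h^2/d)=O(k^2/d)$. Since $O_L$ is independent of $\xi$, each $\xi_J(O_L)$ is conditionally Gaussian with variance at most $k$. Some such sum exceeds $\ell\sqrt k$ in absolute value with probability at most $n^2e^{-\ell^2/2}$. This proves the first assertion.

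Now fix a typical $(\mu,\xi)$ and a set $X=A\cup B$. By Lemma 1 we may assume $w(X)\le\ell$, so that $|A|\le2q\ell$ and $|B|\le2k\ell$. We bound the probabilities of the two events in that lemma.

**Event (a).** A union bound over the pairs in $X$ gives probability $\tilde O\big(k^4/d^2+1/(kd)\big)=\tilde O(d^{-6/5})$.

**Event (b).** Fix $i\in B$, and put $B'=B-i$. Call $c\in H$ *bad* if its cluster meets $A$, or if
$$\Xi(\mathbf 1_{\{c\}},\mathbf 1_A,\mathbf 1_{B'})<-\ell^5\sqrt k .$$
Fewer than $k$ elements satisfy the second condition. Indeed, for a set $G$ of $k$ such elements, (4) would give
$$\ell^5k^{3/2}<|\Xi(\mathbf 1_G,\mathbf 1_A,\mathbf 1_{B'})|\le10\sqrt{k\ell}\cdot2\sqrt k\cdot O(\ell^3)\cdot O(\ell\sqrt k)=O(\ell^{9/2}k^{3/2}),$$
a contradiction. So there are $\tilde O(k)$ bad elements in all, and they do not depend on $O$.

Suppose that $O$ is proper, that $X\cap O=\{i\}$, and that $O_H$ has no bad element. Adding an element of $O_H$ to $A$ then creates no collision, so (3) gives
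$$\begin{aligned}\frac{\Gamma(X-i)}\kappa={}&\Big(1-\frac1{2q}\Big)\sum_{c\in O_H}\Bigg[\frac{21\sigma}q\binom{|A|}2-\frac{\sigma|A|\,\mu(B')}k-\frac{\Xi(\mathbf 1_{\{c\}},\mathbf 1_A,\mathbf 1_{B'})}k\Bigg]\\&-\Big(1-\frac1{2k}\Big)\sum_{J\in\binom A2}\frac{\sigma\mu(O_L)+\xi_J(O_L)}k .\end{aligned}$$
The terms containing $\sigma$ have nonpositive sum, because $\mu\ge0$, $\mu(O_L)\ge21k$ and $q\le k$. The remaining terms give
$$\Gamma(X-i)\le\frac{\kappa\,(q\ell^5+2q^2\ell^3)}{\sqrt k}\le\delta .$$

For proper $O$, event (b) therefore requires some $i\in B\cap O_L$ together with an element of $O_H$ that is bad for this $i$. The sets $O_H$ and $O_L$ are independent. So this has probability at most $|B|\cdot O(k/d)\cdot\tilde O(k/d)=\tilde O(d^{-7/5})$. ∎

## Appendix G: Proof of Theorem 1

By monotonicity, we may assume that the algorithm's output lies in $\mathcal K_H\times\mathcal K_L$. We may also assume that it obeys this restriction and its query budget on every sequence of answers. Run it with the same coins on $f_0$ and on the random function $f$ of Section 3. Call the outputs $x^0$ and $x$.

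**Simulating $f_0$.** A query of weight above $\ell$ has a known answer. For any other query $A\cup B$, equations (1) and (3) express the answer through the numbers $u_J(B)$ with $J\in\binom A2$. There are at most $2q^2\ell^2\le3\ell^{12}$ of them.

For each $J$, keep an orthonormal list of the directions in which $u_J$ has been measured. If $\mathbf 1_B$ lies in their span, then $u_J(B)$ is already known. Otherwise, let $a$ be the normalized component of $\mathbf 1_B$ orthogonal to that span, and measure
$$\langle a,u_J\rangle=\sigma\langle a,\mu\rangle+\langle a,\xi_J\rangle .$$
Given $\mu$ and the past, the last term is standard normal, because $a$ is orthogonal to all earlier directions for $J$. So Lemma 6 applies, and
$$\mathbb E\langle\mu,x^0_L\rangle\le(4+o(1))k.\tag{10}$$

**Comparing the two runs.** Given $(\mu,\xi)$ and the coins, the run on $f_0$ is fixed and does not depend on $O$. Let $\mathcal G$ be the event that $(\mu,\xi)$ is typical, that $O$ is proper, and that $f=f_0$ on every query of this run. By Lemmas 4 and 7,
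$$\Pr[\mathcal G^c]\le O(k^2/d)+T\cdot\tilde O(d^{-6/5})=\tilde O(d^{-3/40}).$$
Since $x^0$ has total mass $q+k$, Lemma 7 also gives $\mathbb E[x^0(O)\mathbf 1_{\mathcal G}]=O(k^2/d)$.

On $\mathcal G$ we have $x=x^0$ and $OPT\ge1-2\delta$. Moreover, $f=f_0$ on sets disjoint from $O$, and $|f-f_0|\le2$ everywhere. Hence $F(x^0)\le F_0(x^0)+2x^0(O)$. By Lemma 5, on $\mathcal G$,
$$\Big(1-\frac1e\Big)OPT-F(x)\ge\frac\gamma e\Big(3-\frac{\langle\mu,x^0_L\rangle}{2k}\Big)-2\delta-\frac1k-2x^0(O).$$

Outside $\mathcal G$, the left side is at least $-1$ and the first term on the right is at most $1$. Taking expectations and using (10) and $\delta=O(d^{-1/10})$, we obtain
$$\mathbb E\Big[\Big(1-\frac1e\Big)OPT-F(x)\Big]\ge(1-o(1))\frac\gamma e-\tilde O(d^{-3/40}).$$
Here $\gamma=\sqrt{d/T}/(256\ell^{11})$ and $\sqrt{d/T}\ge d^{-1/16}$. Since $3/40>1/16$, the right side exceeds $\sqrt{d/T}/\ell^{12}$ for large $d$. Some fixed outcome of $f$ therefore has at least this expected gap. ∎

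## Appendix H: Proof of Theorem 2

The algorithm makes at most $(d+1)(I+1)$ queries, and $I=O(\log^2d/\epsilon^2)$. Let $x^*$ maximize $F$ on $\mathcal K$. Since $r(0)=0$ and $r'(s)=\ln(1+ds)$, we have
$$0\le\Psi_t(x)\le\Psi_{t+1}(x)\le\langle\omega_{t+1},x\rangle/\alpha\qquad\text{on }[0,1]^d.\tag{11}$$

**Step 1: clipping pays for the regularizer.** Let $C_t=\{i:g_{t,i}>\omega_{t,i}\}$. Since $g_{t,i}\le m$, each $i$ belongs to at most $N$ of these sets.

Fix an ordered set $O$, and let $\varphi_o\ge0$ be the marginal value of $o$ with respect to its predecessors in $O$. Then $\varphi(O)\le f(O)$. By monotonicity and submodularity,
$$f(S_t)+g_t(O\setminus C_t)\ge f(O\setminus C_t)\ge f(O)-\varphi(O\cap C_t).$$
For $o\in C_t$ we have $\bar g_{t,o}=(\omega_{t+1,o}-\omega_{t,o})/\alpha$. Summing over $t$ and using $\omega_1(O)\le m$ gives
$$\sum_t\big(f(S_t)+\bar g_t(O)\big)\ge(I-N)f(O)+\frac{\omega_{I+1}(O)-m}\alpha .$$
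This holds for every $O$ on every run. Averaging over $O\sim x^*$ and applying (11), we get
$$\sum_t\big(f(S_t)+\langle\bar g_t,x^*\rangle\big)-\Psi_{I+1}(x^*)\ge(I-N)\,OPT-\frac m\alpha.\tag{12}$$

**Step 2: stability.** Let $V_t$ be the maximum of $\langle\sum_{s<t}\bar g_s,x\rangle-\Psi_t(x)$ over $\mathcal K$, so that $V_1\le0$. Let $B_t$ be the Bregman divergence of $\Psi_t$. By (11) and the first-order optimality of $x_t$,
$$V_{t+1}\le V_t+\langle\bar g_t,x_t\rangle+\sup_{y\ge0}\big[\langle\bar g_t,y-x_t\rangle-B_t(y,x_t)\big].$$

The supremum separates over the coordinates. Put $a=x_{t,i}+1/d$ and $\vartheta=\eta\bar g_{t,i}/\omega_{t,i}\in[0,\eta]$. Coordinate $i$ contributes at most
$$\frac{\omega_{t,i}}\eta\,\sup_{v>0}\Big[\vartheta(v-a)-v\ln\frac va+v-a\Big]=\frac{\omega_{t,i}}\eta\,a\,(e^\vartheta-1-\vartheta)\le\eta\,a\,\bar g_{t,i}.$$
Hence $V_{t+1}\le V_t+(1+\eta)\langle g_t,x_t\rangle+\eta m$.

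Also $V_{I+1}\ge\sum_t\langle\bar g_t,x^*\rangle-\Psi_{I+1}(x^*)$. Write $M=\max\{OPT,m\}$. Combining these bounds with (12) and the choice of $I$ gives
$$\frac{1+\eta}I\sum_t\big(f(S_t)+\langle g_t,x_t\rangle\big)\ge OPT-2\eta M.\tag{13}$$

**Step 3: the factor $1-1/e$.** Condition on the history before $z_t$ is drawn, and let $u(z)=F(\mathbf 1-e^{-zx_t})$. Given $z_t=z$, the mean of $f(S_t)$ is $u(z)$, and the mean of $\langle g_t,x_t\rangle$ is $u'(z)$. The conditional mean of their sum is therefore
$$\int_0^1\frac{e^z\big(u(z)+u'(z)\big)}{e-1}\,dz=\frac{e\,u(1)-u(0)}{e-1}\le\frac{F(x_t)}{1-1/e},$$
where we used $u(0)\ge0$ and $\mathbf 1-e^{-x_t}\le x_t$.

Taking expectations in (13) gives $(1+\eta)\,\mathbb E[F(x)]\ge(1-1/e)(OPT-2\eta M)$. Since $F(x)\le M$, we conclude that $\mathbb E[F(x)]\ge(1-1/e)OPT-3\eta M$, and $3\eta=\epsilon$. ∎
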